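# The worst-case asymptotic rate of primal affine scaling beyond step size 2/3

Claude

*Autonomous unpublished manuscript*

With a fixed step size $\alpha\le 2/3$, the primal affine scaling method has asymptotic linear rate $1-\alpha$, whatever the number $n$ of variables. For larger steps the known general bound is $1-\alpha/\sqrt n$. We show that this dependence on $n$ is real for every $\alpha\in(2/3,1)$. For all large $n$ we construct a degenerate linear program with real data, and a starting point, from which the method converges to the unique optimum at a rate of at least $1-C(\alpha)/\sqrt n$. When the limit is primal nondegenerate, the worst-case rate for these step sizes lies between $1/4$ and $1/(4\alpha)$. We compute it for $\alpha\le(1+\sqrt5)/4$, and show that it equals $1/(4\alpha)$ on a set of step sizes of positive measure.

**Keywords:** Linear programming, affine scaling methods, rate of convergence, degeneracy, logistic map.

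## 1. Introduction

Let $A$ be an $m\times n$ real matrix. Our subject is the long step version of Dikin's method [4] for the problem

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{LP}$$

under the usual hypotheses.

**ASSUMPTION 1.** Some feasible point is strictly positive.

**ASSUMPTION 2.** $c^Tx$ takes more than one value on the feasible set.

**ASSUMPTION 3.** The rows of $A$ are linearly independent.

Each iteration moves a fixed fraction $\alpha$ of the way to the boundary. Saigal [10] proves two estimates for the resulting decrease of the objective gap. For every $\alpha<1$, the ratio of successive gaps is eventually at most $1-\alpha/\sqrt n$; a bound of this form for short steps is due to Tseng and Luo [13]. For $\alpha\le2/3$ the ratio tends to $1-\alpha$, as found by Tsuchiya and Muramatsu [15] (see also Monteiro et al. [9]). Saigal then extends optimality of the limit slightly beyond $2/3$, but not the second estimate. We ask which of the two estimates describes the method when $\alpha>2/3$.

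Earlier work on such steps is mainly about the limit points. Hall and Vanderbei [5] showed that the dual estimates need not converge, and Castillo and Barnes [2] found them to be chaotic in examples. Mascarenhas [8] obtained a non-optimal primal limit for $\alpha=0.999$, and Terlaky and Tsuchiya [12] for $\alpha$ above about $0.91$. We know of no earlier example in which, for a fixed long step, the asymptotic rate tends to one with $n$.

Our main result (theorem 8) is that the order of the bound $1-\alpha/\sqrt n$ is attained for **every** $\alpha>2/3$, by runs that converge to a unique optimum. In the worst case, the asymptotic number of iterations per digit of accuracy thus jumps from a constant to $\Theta(\sqrt n)$ as $\alpha$ passes $2/3$. Our second result (theorem 12) is that the jump requires degeneracy. At a nondegenerate limit the rate is at most $1/(4\alpha)$, although no fixed step size guarantees a rate below $1/4$.

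Several ingredients come from elsewhere. Self-similar runs on homogeneous problems appear in [5, 8, 12], and the relation of homogeneous affine scaling to Newton's method is used in [12, 14]. Repeating constraints in order to weight a barrier is a device of Deza et al. [3], and Vanderbei [16] showed how infinitely many constraints can stall the method. The limiting recursion in section 8 is the "Dikin process" of Bruin et al. [1], who obtained it by dropping second order terms from a primal–dual method. They found its two-cycle, the threshold $(1+\sqrt5)/4$, and its connection with cycles of the logistic map.

Section 2 recalls the method and the known rates. Section 3 gives a criterion for a periodic sequence to come from a run. Sections 4 to 6 build the parts of the example, and section 7 assembles them. Section 8 treats nondegenerate limits, with one proof deferred to the appendix.

## 2. The method and its known rates

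Fix $0<\alpha<1$ and put $\beta=1-\alpha$. Given a feasible $x^k>0$, let $X_k=\operatorname{diag}(x^k)$ and

$$y^k=(AX_k^2A^T)^{-1}AX_k^2c,\qquad s^k=c-A^Ty^k,\qquad x^{k+1}=x^k-\alpha\frac{X_k^2s^k}{\phi(X_ks^k)},$$

where $\phi$ denotes the largest component. A *run* is an infinite sequence so generated, with $c^Tx^k$ bounded below. (The version in [10] stops if $X_ks^k$ has only one nonzero entry. This never happens in our examples.) The *gap* and the *rate* of a run are

$$\operatorname{gap}_k=c^Tx^k-\lim_j c^Tx^j,\qquad \rho=\limsup_k\ \operatorname{gap}_k^{1/k}.$$

The following collects theorems 4, 9, 10, 11 and 17 and lemma 12 of [10].

**THEOREM 1**

Every run converges to a point $x^*$. With $B=\{j:x_j^*>0\}$:

1. $\{s^k\}$ is bounded, $\|x^k-x^*\|=O(\operatorname{gap}_k)$, and $A_B^Ty=c_B$ has a solution.
2. $\operatorname{gap}_{k+1}\le(1-\alpha/\sqrt n)\operatorname{gap}_k$ for all large $k$.
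3. If $\alpha\le2/3$, then $\operatorname{gap}_{k+1}/\operatorname{gap}_k\to1-\alpha$.

## 3. Periodic runs

Let $\theta_0,\dots,\theta_{T-1}$ be positive numbers, called *step lengths*, extended with period $T$. In sections 3 to 7, "periodic" means of period $T$. For a sequence $v=(v^l)$, write

$$\Delta v^l=v^{l+1}-v^l,\qquad \dot v^l=\frac{\Delta v^l}{\theta_l},\qquad \|v\|=\max_l|v^l|,\qquad \|v\|_*=\|v\|+\|\dot v\|.$$

If $v$ is positive, its *price* is the sequence

$$p(v)=\frac1v-\frac{\dot v}{v^2}.$$

Put $a_l=1-\beta(1+\theta_l)=\alpha-\beta\theta_l$. A positive sequence $v$ is *admissible* if $\Delta v^l/v^l\ge-a_l$ for all $l$. It *blocks* step $l$ if equality holds there.

**LEMMA 2**

Let $V$ be a matrix with $n$ rows, and let $z^l$ be a periodic sequence of positive vectors in its range. Suppose that

(a) $V^Tp(z)^l=\lambda^l\bar c$ for a fixed vector $\bar c$ and numbers $\lambda^l>0$;

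(b) every coordinate of $z$ is admissible, and every step is blocked by some coordinate;

(c) $p(z)^{T-1}>0$.

Choose $A$ of full row rank with null space equal to the range of $V$. Let $b=0$, and choose $c$ with $V^Tc=\bar c$. Then assumptions 1 to 3 hold, the origin is the unique optimum, and

$$x^l=\pi_lz^l,\qquad \pi_l=\prod_{0\le i<l}(1+\theta_i)^{-1},$$

is a run.

*Proof*

Let $s=p(z)^l/\lambda^l$. By (a), $s=c-A^Ty$ for some $y$. Also

$$x^l-x^{l+1}=\pi_{l+1}\theta_l(z^l-\dot z^l)$$

is a positive multiple of $X_l^2s$. Hence $AX_l^2s=0$, so $s=s^l$ and the step has the right direction. By (b), $\min_jx_j^{l+1}/x_j^l=(1-a_l)/(1+\theta_l)=\beta$, so it also has the right length. By (c), $c^Tx=(s^{T-1})^Tx>0$ for every feasible $x\neq0$. □

We shall use about $K$ steps, with $\sum\theta_l$ bounded, and $O(K^2)$ variables. Two steps of length greater than 2 sustain an oscillation in a few heavily repeated *driving* variables. Such steps have $a_l>0$ only if $\alpha>2/3$. Linear forms in the driving variables then move other variables, which block the steps. A variable blocking a step of length about $1/K$ will have a price of order $K^2$ at that step. The main task is to keep the sum of all these prices of order $K^2$ as well.

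## 4. The step lengths

In sections 4 to 7, $2/3<\alpha<1$. Fix $\bar\theta$ with $2<\bar\theta<\alpha/\beta$ and $\beta(1+\bar\theta)>1/2$, and put $\bar a=\alpha-\beta\bar\theta\in(0,1/2)$.

Let $M$ be an integer, large in terms of $\alpha$, and set

$$\eta=M^{-4},\qquad \nu=M^{-1/4}.$$

Let $K$ be an integer, large in terms of $M$. Constants written $C$ or implied by $O(\cdot)$ depend only on $\alpha$. Constants written $C_M$ may also depend on $M$. **No constant depends on $K$.**

Divide $[0,1]$ into $K$ equal cells. On each side add cells of lengths $(1+\eta)^j/K$, $j=1,2,\dots$, until a distance of at least 1 from $[0,1]$ is reached. An added cell at distance $t$ from $[0,1]$ has length $(1+\eta)/K+\eta t$. Call the grid points $\tau_0<\dots<\tau_{T-2}$, and put $d_l=\tau_{l+1}-\tau_l$. Then

$$K\le T\le2K,\qquad 3\le\sum d_l\le4,\qquad \frac1K\le d_l\le2\eta,\qquad |d_l-d_k|\le\eta|\tau_l-\tau_k|. \tag{1}$$

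The two outermost cells have length at least $\eta/2$.

Steps $0,\dots,T-3$ are *short*, with $\theta_l=\omega d_l$. Steps $T-2$ and $T-1$ are *long*, with $\theta_l=\bar\theta$. We choose $\omega\in(0,1/\max d_l)$ so that

$$\prod_{l=0}^{T-1}(1-\theta_l)=1+\varepsilon, \tag{2}$$

where $0<\varepsilon\le((\bar\theta-1)^2-1)/2$ is fixed in the next lemma. Then $1/C\le\omega\le C$ uniformly in $\varepsilon$, and $a_l\ge\bar a$ for all $l$. Using $1+\theta\le(1-\theta)^{-1}$ for the short steps, we get

$$\prod_{l=0}^{T-1}(1+\theta_l)\le(\bar\theta^2-1)^2. \tag{3}$$

The equation $p(v)=1$ reads $\dot v=v(1-v)$. We need a nonconstant periodic solution.

**LEMMA 3**

For a suitable $\varepsilon$ depending only on $\alpha$, the equation $p(v)=1$ has a periodic solution $\bar w$ such that

1. $\|\bar w-1\|\le\bar a/(4\bar\theta)$;
2. $|\bar w^l-\bar w^k|\ge|\tau_l-\tau_k|/C$ and $|\bar w^{T-1}-\bar w^l|\ge1/C$ for $0\le k,l\le T-2$;
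3. $\prod_{l=0}^{T-1}\bigl(1+\theta_l(1-2\bar w^l)\bigr)\le1-\varepsilon/2$.

*Proof*

In this proof the constants are independent of $\varepsilon$. In the variable $u=1/v-1$, a step of length $\theta$ is the map

$$u\mapsto(1-\theta)u+\frac{\theta^2u^2}{1+(1+\theta)u}.$$

Since $\sum\theta_l\le C$, the composition $\Phi$ over a period is analytic and bounded by $C$ on a disc of radius $1/C$. Thus $\Phi(u)=(1+\varepsilon)u+Ju^2+O(u^3)$ with $J\le C$.

The short steps compose to a map with linear coefficient at least $(\bar\theta-1)^{-2}$ and nonnegative quadratic coefficient. The long steps compose to

$$(\bar\theta-1)^2u+\bar\theta^2(\bar\theta-1)(\bar\theta-2)u^2+O(u^3).$$

As $\bar\theta>2$, we get $J\ge1/C$. For small $\varepsilon$, therefore, $\Phi$ has a fixed point $u^0=-\varepsilon/J+O(\varepsilon^2)$, with $\Phi'(u^0)=1-\varepsilon+O(\varepsilon^2)$. This derivative is the product in part 3.

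Along the orbit, $u^l=(1+O(\varepsilon))u^0\prod_{i<l}(1-\theta_i)$. So $\bar w^l-1$ has exact order $\varepsilon$, and is positive for $l\le T-2$ and negative for $l=T-1$. In particular, $\dot{\bar w}\le-\varepsilon/C$ on the short steps. Fixing a small $\varepsilon$ gives parts 1 and 2. □

**LEMMA 4**

For periodic $f$, the equation $\dot u+u=f$ has a unique periodic solution $\mathcal Lf$, and $\|\mathcal Lf\|_*\le C\|f\|$.

Let $\bar v$ be $1$ or $\bar w$. For $\|f\|\le1/C$, the equation $p(v)=1-f$ has a periodic solution, continuous in $f$, with $\|v-\bar v\|_*\le C\|f\|$. If $\bar v=1$, then $\|v-1-\mathcal Lf\|_*\le C\|f\|^2$.

*Proof*

For $u=v-\bar v$, the equation is

$$\dot u-(1-2\bar v)u=f(\bar v+u)^2-u^2.$$

Products of the factors $1+\theta_l(1-2\bar v^l)$ within a period are bounded by $C$. By (2) and lemma 3, the full product differs from 1 by at least $\varepsilon/2$. Variation of constants shows that the operator on the left has an inverse on periodic sequences, bounded by $C$ from $\|\cdot\|$ to $\|\cdot\|_*$. For $\bar v=1$ this inverse is $\mathcal L$. The contraction principle gives the remaining claims. □

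## 5. Driving variables

Call step $k$ *coarse* if $\theta_k\ge M^{-9}$, and *fine* otherwise. There are at most $C_M$ coarse steps, and a step next to a coarse one has length at least $M^{-9}/2$. A fine step is short and has $-1/10\le\tau_k\le11/10$.

Fix a smooth function $\xi$ on the line such that

- $\xi(\tau)=-\tau$ on $[-1/5,3/5]$, and $\xi(\tau)=4\tau-17/5$ on $[7/10,9/10]$;
- $\xi\le-3/5$ between these two intervals, and $\xi\ge1/5$ outside $[-1/5,9/10]$;
- $\xi=1$ outside $[-1/2,1]$.

The following periodic sequences are our *targets*.

- For each coarse $k$, the sequence $Y_k$ equals $1-a_k$ at index $k+1$ and equals 1 at the other indices of the period.
- For $0\le l\le T-2$, let $Y_+^l=\xi(\tau_l)$ and $Y_-^l=-\xi(1-\tau_l)$. Put $Y_\pm^{T-1}=\pm1$, so that $Y_\pm$ is constant across the long steps.

**LEMMA 5**

There are $r_1,\dots,r_I\in(0,1]$, with $I\le C_M$, such that the sequences

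$$\psi_i=p(1+r_i\bar w)=\frac{1+r_i\bar w^2}{(1+r_i\bar w)^2}$$

have the following property. For each target $Y$ there are numbers $|e_i|\le C_M$ with $\|Y-\sum_ie_i\mathcal L\psi_i\|_*\le\eta/2$.

*Proof*

We first claim that $\dot Y^l+Y^l=\Psi(\bar w^l)$ for a function $\Psi$ on $[1/2,3/2]$ whose size and Lipschitz constant are at most $C_M$. It suffices to check these bounds on the points $\bar w^l$.

For $Y_k$, the left side equals 1 except at $l=k,k+1$, where it is $O(M^9)$. By lemma 3, each of $\bar w^k,\bar w^{k+1}$ is at least $1/C_M$ from all the other points. For $Y_+$ and a short step,

$$\dot Y_+^l=\omega^{-1}\int_0^1\xi'(\tau_l+td_l)\,dt.$$

This is Lipschitz in $\tau_l$ by (1) and vanishes near both ends of the grid, so lemma 3 applies again. The same holds for $Y_-$.

Next, the functions $(1+rt^2)/(1+rt)^2$, $0<r\le1$, span a dense subspace of the continuous functions on $[1/2,3/2]$. Indeed, a measure annihilating them annihilates their Taylor coefficients at $r=0$, namely

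$$(-1)^i\bigl((i+1)t^i-it^{i+1}\bigr),\qquad i\ge0.$$

These span the polynomials whose derivative vanishes at 1. That algebra contains $1$ and $(t-1)^3$, so it is dense by the Stone–Weierstrass theorem.

The functions $\Psi$ lie in a compact family independent of $K$. Finitely many $r_i$, with bounded coefficients, therefore approximate all of them to any prescribed accuracy. Since $Y=\mathcal L(\dot Y+Y)$, lemma 4 completes the proof. □

Note that $0<\psi_i\le1$. Let $\kappa\le\nu$ be the reciprocal of an integer, small in terms of $M$ and independent of $K$. Let $\Omega$ be the compact convex set of tuples $(\lambda,f_w,f_1,\dots,f_I)$ of periodic sequences with

$$\|\lambda-1\|\le\kappa^2,\qquad\|f_w\|\le2I\kappa,\qquad\|f_i-\kappa\psi_i\|\le\kappa^{3/2}.$$

At each point of $\Omega$, lemma 4 provides $w$ near $\bar w$ with $p(w)=1-f_w$, and $v_i$ near 1 with $p(v_i)=1-f_i$. Put $v_0\equiv1$. For each target $Y$, fix coefficients as in lemma 5 and define

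$$\tilde Y=\kappa^{-1}\sum_{i=1}^Ie_i(v_i-v_0).$$

**LEMMA 6**

If $\kappa$ is small enough, then throughout $\Omega$,

$$\|\tilde Y-Y\|_*\le\eta,\qquad\|p(v_i+r_iw)-\psi_i\|\le CI\kappa.$$

The sequences $v_0$, $w$, $v_i$ and $v_i+r_iw$ are admissible and have positive prices.

*Proof*

Lemma 4 gives $\|\kappa^{-1}(v_i-1)-\mathcal L\psi_i\|_*\le C\sqrt\kappa$, $\|v_i-1\|_*\le C\kappa$ and $\|w-\bar w\|_*\le CI\kappa$. The two estimates follow. By part 1 of lemma 3, each listed sequence $v$ satisfies $|\dot v/v|\le\bar a/(2\bar\theta)$, which gives the last claim. □

## 6. Blocking variables

### 6.1. COARSE STEPS

For coarse $k$, put

$$U_k=\tilde Y_k+\zeta_kv_0,\qquad \zeta_k=\frac{(1-a_k)\tilde Y_k^k-\tilde Y_k^{k+1}}{a_k}=O(\eta).$$

Then $\|U_k-Y_k\|_*=O(\eta)$, so $U_k$ is positive, and it blocks step $k$ by the choice of $\zeta_k$. It increases at step $k+1$, and its relative change at every other step is $O(\eta)$. Hence it is admissible, and $\|p(U_k)\|\le C_M$. Its relative increase at step $T-1$ is at most $\bar a/(1-\bar a)+O(\eta)<\bar\theta$, so $p(U_k)^{T-1}>0$.

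### 6.2. FINE STEPS

Fix a fine step $k$. Let $Y=Y_+$ if $\tau_k\le1/2$, and $Y=Y_-$ otherwise. Put $\delta=-\Delta\tilde Y^k=d_k(1+O(\eta))$, so that $1/(2K)\le\delta\le CM^{-9}$.

We seek positive sequences $P,Q$ and constants $\zeta,\gamma$ with

$$P-MQ=D:=\tilde Y-\zeta v_0,\qquad p(P)+M^2p(MQ)=\lambda\gamma. \tag{4}$$

Write

$$G=\frac1P+\frac MQ,\qquad\Gamma=G-\lambda\gamma,\qquad R=\sqrt{P^2+Q^2}.$$

The second equation in (4) says that $\dot P/P^2+M\dot Q/Q^2=\Gamma$. So, once the first equation holds at index $k$, (4) is equivalent to the recursion

$$\frac{\Delta P}P=\frac{P(\Delta D+\theta\Gamma Q^2)}{R^2},\qquad\frac{\Delta Q}Q=\frac{Q(-\Delta D+\theta\Gamma P^2)}{MR^2}. \tag{5}$$

Given a parameter $g\in[-\nu,\nu]$, we start it from $P^k=Q^k=h$, where

$$h=\frac{\delta}{2a_k+\theta_k(M+1)\bigl(1-\lambda^k/(1+g)\bigr)},\qquad\gamma=\frac{M+1}{(1+g)h},\qquad\zeta=\tilde Y^k+(M-1)h.$$

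Substitution in (5) gives $\Delta P^k/P^k=-a_k$. We also have

$$h\le\delta=2\alpha h(1+O(1/M)),\qquad\gamma=\frac Mh(1+O(\nu)).$$

Put $g^l=G^l/\gamma-1$, so that $g^k=g$.

**LEMMA 7**

Let $M$ be large. At every point of $\Omega$ and for every $|g|\le\nu$, the recursion (5) gives positive $P^l,Q^l$ for $k\le l\le k+T$, and:

1. $g^{k+T}=(1+\varepsilon)g+O(\nu^2)$.
2. For $k\le l<k+T$,
$$|p(P)^l|\le C_M\left(K+\frac1{K^{-2}+(\tilde Y^l-\tilde Y^k)^2}\right).$$
3. If $g^{k+T}=g$, then $P$ and $MQ$ are periodic and admissible, their prices at step $T-1$ are positive, and $P$ blocks step $k$.

*Proof*

*The increments of $D$.* Call a short step *falling* or *rising* if its cell lies in the prescribed interval on which the function defining $Y$ has slope $-1$ or $4$, respectively. Steps $k-1$ and $k$ are falling. Note that $|D^l-(\tilde Y^l-\tilde Y^k)|\le Mh$.

For a falling step, $|\tau_l-\tau_k|\le2(|D^l|+M\delta)$, and (1) gives

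$$\Delta D^l=-\delta+O\bigl(\eta(|D^l|+M\delta)\bigr).$$

For a rising step, $\Delta D^l=(4+O(\eta))/K\le5\delta$. In both cases $|\Delta D^l|\ge\theta_l/C$. At all other steps, $|D^l|\ge1/12$ and $|\Delta D^l|\le C\eta$. At every step, $|\dot D^l|\le C$.

Call step $l$ *near* if $|D^l|\le M^3\delta$, and *far* otherwise. Near steps are falling or rising, and

$$\begin{aligned}
\Delta D&=-\delta(1+O(1/M))&&\text{at near falling steps},\\
|\Delta D|&\le CM^{-3}|D|&&\text{at far steps}.
\end{aligned}\tag{6}$$

Among $k,\dots,k+T-1$, the near steps form at most three strings of consecutive indices, each wholly falling or wholly rising.

*One step.* We prove by induction that

$$P^l,Q^l>0,\qquad|g^l|\le2(\bar\theta-1)^2\nu. \tag{7}$$

At an index where (7) holds, $G=(M/h)(1+O(\nu))$ and $\Gamma=O(\nu G)$. From the definition of $G$,

$$Q\ge h(1-C\nu),\qquad\text{and either } P\le3h/M\ \text{ or }\ Q\le3h. \tag{8}$$

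Suppose the step is near. Then (8) and $P-MQ=D$ give $P,Q\le2M^3\delta$. Hence $\theta|\Gamma|R^2\le C\theta M^7\delta\le CM^{-2}|\Delta D|$, and (5) becomes

$$\frac{\Delta P}P=(1+O(M^{-2}))\frac{P\,\Delta D}{R^2},\qquad\frac{\Delta Q}Q=-(1+O(M^{-2}))\frac{Q\,\Delta D}{MR^2}. \tag{9}$$

With $t=P/h$, it follows that $|\Delta Q/Q|\le C/M$ and $|\Delta P/P|\le C\min\{1,t\}$. At a rising step $P$ increases. At a falling step,

$$0<-\frac{\Delta P}P\le(1+C\nu)\,\alpha\,\frac{2t}{1+t^2}. \tag{10}$$

In particular, $P^{l+1}\ge\beta P^l/2$.

Suppose the step is far. The two alternatives in (8) give $Q\ge M^2\delta\ge MP$ and $P\ge M^3\delta\ge MQ$, respectively. Either way $MPQ\le R^2$, so both $GPQ^2$ and $GP^2Q/M$ are at most $2R^2$. Thus

$$\frac{\Delta P}P=\frac{P\,\Delta D}{R^2}+O(\nu\theta),\qquad\frac{\Delta Q}Q=-\frac{Q\,\Delta D}{MR^2}+O(\nu\theta). \tag{11}$$

Since $R\ge|D|/M$, both relative changes are $O(\nu)$ by (6). Positivity is therefore preserved at near and far steps alike.

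*The accumulated error.* We have the exact identity $G^{l+1}=G^l-\theta_l\Gamma^l+E^l$, where

$$E=\left|\frac{\Delta P}P\right|\left|\Delta\frac1P\right|+\left|\frac{\Delta Q}Q\right|\left|\Delta\frac MQ\right|.$$

Equivalently,

$$g^{l+1}=(1-\theta_l)g^l+\theta_l(\lambda^l-1)+E^l/\gamma. \tag{12}$$

Assume (7) at the indices $k,\dots,l$. We claim that $\sum_{i=k}^lE^i\le C\nu^2\gamma$.

At a far step, (11) and (6) give

$$E\le C\frac{(\Delta D)^2}{R^3}+C\nu^2\theta^2\gamma\le C\frac{|\Delta D|}{D^2}+C\nu^2\theta^2\gamma.$$

On the falling and rising strings $D$ is monotone. Comparison with $\int dD/D^2$ bounds the sum of $|\Delta D|/D^2$ over their far steps by $C/(M^3\delta)$. The other far steps add at most $C$ to this sum. Since $1\le1/(M^3\delta)\le C\gamma/M^4$, the far steps contribute at most $C\nu^2\gamma$.

On each near string, $1/P$ and $M/Q$ are monotone by (9) and bounded by $C\gamma$. The terms involving $Q$ thus sum to at most $C\gamma/M$. The terms involving $P$ with $t\le\nu^2$ sum to at most $C\nu^2\gamma$. When $t>\nu^2$, the value of $1/P$ at both ends of the step is at most $C/(\nu^2h)\le C\nu^2\gamma$. By monotonicity, these terms also sum to at most $C\nu^2\gamma$. This proves the claim.

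Products of the factors $1-\theta_i$ within a period have modulus at most $(\bar\theta-1)^2$, and $\|\lambda-1\|\le\nu^2$. So (12) yields

$$g^{l+1}=g\prod_{i=k}^l(1-\theta_i)+O(\nu^2).$$

For large $M$ this closes the induction. Together with (2), it proves part 1.

*Part 2.* By (5), $p(P)=1/P-(\dot D+\Gamma Q^2)/R^2$, so

$$|p(P)|\le G+|\Gamma|+C/R^2\le C_MK+C/R^2.$$

Moreover, $R^l\ge h/2\ge1/(CK)$ and $|\tilde Y^l-\tilde Y^k|\le|D^l|+Mh\le3MR^l$.

*Part 3.* For fixed $D$, the quantity $G$ is strictly decreasing in $Q$. Hence $g^{k+T}=g$ forces $P^{k+T}=Q^{k+T}=h$, and the sequences are periodic. The estimates above give admissibility everywhere except for $P$ at the near falling steps. In cyclic order these steps form one string, containing $k-1$ and $k$, along which $P$ decreases and $Q$ increases.

After step $k$ in this string, $t\le1-a_k\le1/2$. Also $P^{k-1}>h>Q^{k-1}$, so (6) and (9) give $-\Delta P^{k-1}\ge(1-C/M)\delta/2\ge h/2$. Thus $t\ge3/2$ before step $k$. For $l\neq k$ in the string, (10) now gives

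$$-\frac{\Delta P^l}{P^l}\le\frac{12}{13}(1+C\nu)\alpha<\alpha-\beta\theta_l=a_l.$$

At $l=k$ we have $\Delta P^k/P^k=-a_k$. Finally, step $T-1$ is far, so the relative changes there are $O(\nu)$ and both prices are positive. □

## 7. Slow convergence for every step size above 2/3

**THEOREM 8**

Let $2/3<\alpha<1$. There is a constant $C(\alpha)$ with the following property. For every sufficiently large $n$, some problem LP with $n$ variables and real data satisfies assumptions 1 to 3, has the origin as its unique optimum, and has a run with

$$x^{l+T}=\chi x^l\quad(l\ge0),\qquad T\ge\frac{\sqrt n}{C(\alpha)},\qquad\frac1{C(\alpha)}\le\chi<1.$$

This run converges to the optimum, and its rate satisfies

$$1-\frac{C(\alpha)}{\sqrt n}\le\rho\le1-\frac\alpha{\sqrt n}.$$

*Proof*

Fix $M$ and then $\kappa$ as above. Attach a subscript $k$ to the objects of section 6.2. We take $v_0,w,v_1,\dots,v_I$ and the $MQ_k$ as free parameters. The rows of $V$ are the following linear forms in them, where the integers $H_0\ge H$ are chosen below.

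| Linear form | Number of copies | Entry of $\bar c$ for this parameter |
|---|---|---|
| $v_0$ | $H_0$ | $H_0$ |
| $w$, and each $v_i$ with $i\ge1$ | $H$ | $H$ |
| $MQ_k$, for each fine $k$ | $M^2$ | $\gamma_k$ |
| $v_i+r_iw$, for each $i\ge1$ | $\kappa H$ | not a parameter |
| $U_k$, for each coarse $k$ | 1 | not a parameter |
| $P_k=MQ_k+\tilde Y_\pm-\zeta_kv_0$, for each fine $k$ | 1 | not a parameter |

For $0\le i\le I$, let $F_i$ be the sum of all the prices $p(U_k)$ and $p(P_k)$, each multiplied by the coefficient of $v_i$ in its form. Here $p(P_k)$ is computed for $k\le l<k+T$ and extended periodically. The coefficients are at most $C_M$.

The fine steps that use a given target $Y_\pm$ are all falling for it, so their values $\tilde Y_\pm^k$ are at least $1/(2K)$ apart. Part 2 of lemma 7 therefore gives

$$\|F_i\|\le C_M\Bigl(1+TK+\sum_{j\ge0}\frac{K^2}{1+j^2}\Bigr)\le C_MK^2.$$

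This bound is uniform in the point of $\Omega$ and in the parameters $g_k$. Choose a multiple $H$ of $1/\kappa$, with $H\le C_MK^2$, such that $\|F_i\|\le\kappa^2H$ always holds.

Condition (a) of lemma 2 has one equation for each parameter. The equation for $MQ_k$ is the second equation of (4). Those for $v_0$, $w$ and $v_i$ are

$$\begin{aligned}
\lambda&=1+F_0/H_0,\\
f_w&=1-\lambda+\kappa\sum_ir_i\,p(v_i+r_iw),\\
f_i&=1-\lambda+\kappa\,p(v_i+r_iw)+F_i/H.
\end{aligned}\tag{13}$$

We write the periodicity conditions for the fine steps as

$$g_k=g_k-\frac{g_k^{k+T}-g_k}{\varepsilon}. \tag{14}$$

The right sides of (13) and (14) define a continuous map on $\Omega\times\prod_k[-\nu,\nu]$. We check that it maps this set into itself. The first right side in (13) is within $\kappa^2$ of 1. By lemma 6, the second has norm at most $\kappa^2+I\kappa(1+CI\kappa)\le2I\kappa$. The third is within $(2+CI)\kappa^2\le\kappa^{3/2}$ of $\kappa\psi_i$. By part 1 of lemma 7, the right side of (14) is $O(\nu^2)$, and so lies in $[-\nu,\nu]$.

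Brouwer's theorem gives a fixed point. At that point all the sequences are periodic and condition (a) holds. Conditions (b) and (c) follow from lemma 6, section 6.1 and part 3 of lemma 7. Lemma 2 now gives a run with $x^{l+T}=\chi x^l$, where $T\ge K$ and, by (3), $(\bar\theta^2-1)^{-2}\le\chi<1$.

With $H_0=H$, the number of variables is at most $C_MK^2$, and every larger number is obtained by increasing $H_0$. Given $n$, take $K=\lfloor\sqrt{n/C_M}\rfloor$. Then $\rho=\chi^{1/T}\ge1-C/K$. Since $M$ depends only on $\alpha$, this is the stated lower bound. The upper bound is part 2 of theorem 1. □

On the same problem and from the same point, step size $2/3$ has rate $1/3$. All $n$ variables vanish at the limit, so the order is also sharp in terms of the number of zero variables. The starting point is specially chosen, and we make no claim about typical starting points. Nor have we estimated $C(\alpha)$.

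## 8. The rate at a nondegenerate limit

Call the limit of a run *nondegenerate* if $A_B$ has rank $m$. Let $\rho_{\rm nd}(\alpha)$ be the supremum of the rates of such runs, over problems of all sizes. Let $N$ be the complement of $B$. In this section, implied constants may depend on the run.

**LEMMA 9**

For a run with nondegenerate limit, put

$$\phi_k=\phi(X_ks^k),\qquad\mu_k=\frac{\phi_k}{\phi_{k+1}},\qquad t_j^k=\frac{\alpha x_j^ks_j^k}{\phi_k}\quad(j\in N).$$

For large $k$, the ratio $\phi_k/\operatorname{gap}_k$ lies between positive constants, all $t_j^k$ are positive, $\max_jt_j^k=\alpha$, and

$$t_j^{k+1}=(1+o(1))\,\mu_kt_j^k(1-t_j^k). \tag{15}$$

*Proof*

Let $A_B^Ty^*=c_B$ and $s^*=c-A^Ty^*$. Then $\operatorname{gap}_k=(s_N^*)^Tx_N^k$. The equation $AX_k^2s^k=0$ reads

$$A_BX_{k,B}^2A_B^T(y^k-y^*)=A_NX_{k,N}^2s_N^k.$$

The matrix on the left has an invertible limit, so theorem 1 gives $s^k-s^*=O(\operatorname{gap}_k^2)$. Hence $\sum_{j\in N}x_j^ks_j^k=(1+o(1))\operatorname{gap}_k$, with each term $O(\operatorname{gap}_k)$, while $x_j^ks_j^k=O(\operatorname{gap}_k^2)$ on $B$. So $\phi_k$ has exact order $\operatorname{gap}_k$ and is attained on $N$.

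If $s_j^*\le0$ for some $j\in N$, then $t_j^k\le O(\operatorname{gap}_k^2)$, a summable bound. As $x_j^{k+1}=x_j^k(1-t_j^k)$, this contradicts $x_j^k\to0$. Thus $s_N^*>0$, and (15) follows from $s_j^{k+1}/s_j^k\to1$. □

Let $f_\mu(t)=\mu t(1-t)$, and define

$$S=\{\mu\ge4\alpha:\ f_\mu^i(\alpha)\ge\alpha\text{ for some }i\ge1\},\qquad\mu_*=\inf S.$$

The set $S$ contains $1/\beta$.

**LEMMA 10**

If $\mu\in S$, then for some $\mu'\in[4\alpha,\mu]$ the point $\alpha$ is periodic under $f_{\mu'}$ and is the largest point of its orbit. Consequently, $\rho_{\rm nd}(\alpha)\ge1/\mu_*$.

*Proof*

Let $f_\mu^r(\alpha)\ge\alpha$. The continuous function $\mu'\mapsto\max_{1\le i\le r}f_{\mu'}^i(\alpha)$ is at most $\alpha$ at $4\alpha$ and at least $\alpha$ at $\mu$. Choose $\mu'$ where it equals $\alpha$.

Now minimize $\sum_{j\ge1}x_j$ subject to $x_0=1$, $x\ge0$. As the initial values of $x_1,x_2,\dots$, take the points of the cycle, each listed twice. One iteration replaces $x_j$ by $x_j(1-x_j)=f_{\mu'}(x_j)/\mu'$. It therefore permutes these coordinates and divides them by $\mu'$. By homogeneity every iteration does so. The limit is nondegenerate and the rate is $1/\mu'$. □

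The next lemma is proved in the appendix.

**LEMMA 11**

Let $2/3<\alpha<1$. If $\mu_*>4\alpha$, then $\mu_*\le4$ and $f_{4\alpha}$ has a non-repelling periodic orbit.

**THEOREM 12**

For $2/3<\alpha<1$,

$$\frac14\le\rho_{\rm nd}(\alpha)\le\frac1{4\alpha}.$$

The upper bound is an equality if all periodic orbits of $f_{4\alpha}$ are repelling. For $2/3<\alpha\le(1+\sqrt5)/4$,

$$\rho_{\rm nd}(\alpha)=\frac{\sqrt{(1-\alpha)(1+3\alpha)}-(1-\alpha)}2. \tag{16}$$

*Proof*

Taking the maximum over $j$ in (15) gives

$$\frac{\phi_{k+1}}{\phi_k}=\frac{1+o(1)}\alpha\max_jt_j^k(1-t_j^k)\le\frac{1+o(1)}{4\alpha}. \tag{17}$$

This proves the upper bound. The lower bound and the case of equality follow from lemmas 10 and 11.

For (16) we follow the smallest coordinate, as in [1]. In the stated range, $4\alpha^2\beta\ge1/2$. Treating $t_j^k\le1/2$ and $t_j^k\ge1/2$ separately, we obtain from (15) and (17)

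$$t_j^{k+1}\ge\min\{5t_j^k/4,\ 1/2-o(1)\}.$$

So $u_k=\min_jt_j^k$ has lower limit $u\ge1/2$. It follows that $\max_jt_j^k(1-t_j^k)=u_k(1-u_k)+o(1)$ and

$$u_{k+1}=\frac{\alpha^2\beta}{u_k(1-u_k)}+o(1).$$

The function on the right is increasing on $[1/2,\alpha]$. Taking lower limits gives $u^2(1-u)=\alpha^2\beta$. The positive roots of this equation are $\alpha$ and

$$u_*=\frac{\beta+\sqrt{\beta(1+3\alpha)}}2<\alpha.$$

By (17), $\rho\le u(1-u)/\alpha=\alpha\beta/u\le\alpha\beta/u_*$, which is the right side of (16). Conversely, $\{u_*,\alpha\}$ is a cycle of $f_\mu$ for $\mu=u_*/(\alpha\beta)\ge4\alpha$, and lemma 10 applies. □

By Jakobson's theorem [6], every left neighbourhood of $\mu=4$ contains a set of positive measure on which $f_\mu$ has an absolutely continuous invariant probability measure. Such a map has only repelling periodic orbits. Hence $\rho_{\rm nd}(\alpha)=1/(4\alpha)$ on a set of positive measure. We do not determine $\rho_{\rm nd}$ at all the remaining step sizes.

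Theorems 1 and 12 also give $\inf_\alpha\rho_{\rm nd}(\alpha)=1/4$. So even at nondegenerate limits, raising a fixed step size above $2/3$ reduces the worst-case asymptotic number of iterations per digit by a factor of at most $\log4/\log3\approx1.26$.

## Appendix

We prove lemma 11. The *itinerary* of a point whose orbit avoids $1/2$ records the side of $1/2$ on which each iterate lies. Points with a common itinerary form an interval on which all iterates of the map are monotone.

We use Mañé's theorem [7]: for a $C^2$ map of an interval, a compact forward invariant set with no critical point and no non-repelling periodic point is uniformly expanding. For $\mu>4$ we apply it after changing $f_\mu$ away from the set in question, so that it maps $[0,1]$ into itself.

*Proof*

Let $\mu_*>4\alpha$. For $4\alpha\le\mu<\mu_*$, the points $f_\mu^i(\alpha)$, $i\ge1$, lie in $(0,\alpha)$. For $\mu=\mu_*$ they lie in $(0,\alpha]$. None equals $1/2$, because $f_\mu(1/2)=\mu/4$. The itinerary $\iota$ of $\alpha$ is therefore the same for all $\mu\in[4\alpha,\mu_*]$.

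Suppose first that $\iota$ has period $r$. Then $f_{4\alpha}^{2r}$ is strictly increasing on the interval of points with itinerary $\iota$, and it moves $\alpha$ to the left. The orbit of $\alpha$ under this map decreases strictly to a fixed point, which cannot be repelling. Also, $f_4$ is conjugate to the tent map, so its itineraries determine points. If $\mu_*>4$, this would give $f_4^r(\alpha)=\alpha$ and $4\in S$, a contradiction. Both conclusions thus hold when $\iota$ is periodic.

Now suppose that $\iota$ is not periodic. We derive a contradiction. Write $f=f_{\mu_*}$, and let $W$ be the compact set of points whose $f$-orbits stay in $[0,\alpha]$. It does not contain $1/2$.

We first show, by Singer's argument [11], that all periodic points in $W$ are repelling. Suppose $z\in W$ has period $r$ and is not. Then $z\neq0$, and $F=f^{2r}$ satisfies $0<F'(z)\le1$. Let $(t_-,t_+)$ be the largest interval around $z$ on which $F'>0$. We have $t_+<1$ because $F(1)=0$. We have $t_->0$ because otherwise the orbit of $z$ would lie in $(0,1/2)$, where $f(t)>t$. So both endpoints are critical points of $F$.

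Since $F$ has negative Schwarzian derivative, $F'$ has no positive local minimum. Hence $F'<1$ strictly between $z$ and one of the endpoints, say $t$. The interval $J$ from $z$ to $t$, including $z$ but not $t$, is mapped into itself by $F$. All its points therefore have the itinerary of $z$. Choose $i$ with $f^i(t)=1/2$. Then $f^{i+1}(J)$ contains $[f^{i+1}(z),\mu_*/4)$, which contains $\alpha$. This makes $\iota$ periodic, a contradiction.

By Mañé's theorem, $f$ is uniformly expanding on $W$. Two points of $W$ with the same itinerary must then coincide, since the interval between them lies in $W$ and is expanded indefinitely.

Consider the orbit $o(\mu)=(f_\mu^i(\alpha))_{i\ge0}$. As $\mu\uparrow\mu_*$, it tends to $o(\mu_*)$ in $\ell^\infty$. Otherwise, limits of $o_i(\mu)$ and $o_i(\mu_*)$ along suitable pairs $(\mu,i)$ would be distinct points of $W$ with the same itinerary.

The equations $o_{i+1}-f_\mu(o_i)=0$ define an analytic map from $\mathbb R\times\ell^\infty$ to $\ell^\infty$. By uniform expansion, its derivative with respect to $o$ at $(\mu_*,o(\mu_*))$ is invertible. The nearby solutions thus form an analytic curve $\hat o(\mu)$. To the left of $\mu_*$ this curve agrees with $o(\mu)$, so $\hat o_0(\mu)=\alpha$ there. By analyticity, the same holds to the right.

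The orbit $o(\mu_*)$ stays a positive distance from $1/2$. Hence $\alpha$ still has itinerary $\iota$ for $\mu$ in an interval extending slightly beyond $\mu_*$. That interval meets $S$. By lemma 10, $\alpha$ is then periodic for a parameter at which its itinerary is $\iota$. This contradicts our assumption on $\iota$. □
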